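\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,times}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\viol}{\mathrm{viol}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\begin{document}
\title{\textbf{Testing the Lipschitz Property for Large Ranges and its
Applications to Worst-Case Data Privacy}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dixit, Jha and Thakurta proposed to test the privacy of an algorithm by
running one Lipschitz test for each of its possible outputs. Their test
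certifies an average-case notion of privacy, and they asked whether a test
can reach differential privacy itself. We show that, under every product
distribution on data sets with $d$ records, polynomially many comparisons of
neighboring data sets suffice, however many outputs there are. An algorithm
that passes the test at privacy level $\alpha$ is \emph{identical}, on
$99\%$ of the data sets, to an algorithm that is private on all data sets.
For binary records the latter is
$(O(\alpha(\sqrt{\log(1/\gamma)}+\log d)),\gamma)$-differentially private,
for any desired $\gamma>0$. If the outputs have $b$ bits, it can instead be
made purely $O(\alpha(\sqrt b+\log d))$-differentially private.

These results rest on two local-to-global theorems. A function into
$\ell_\infty^m$ that is Lipschitz on all but an inverse polynomial fraction
of the edges is $O(\sqrt{\log m}+\log d)$-Lipschitz on $99\%$ of the
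hypercube. For functions into an arbitrary metric space, the same holds with
constant $O(d^{1/4}\log d)$. We also show that a loss is necessary. For
every constant $\theta$, testing with approximation factor $\theta$ needs
$2^{\Omega(d)}$ comparisons when $m$ is unrestricted, and a polynomial
number of comparisons cannot in general achieve the factor $(\log m)^{o(1)}$.
\end{abstract}

\section{Introduction}

A data curator receives a randomized algorithm $\A$ from a third party,
together with the claim that $\A$ is $\alpha$-differentially private
\cite{DMNS06}. The claim concerns every pair of neighboring data sets, and
there are exponentially many pairs. The curator can afford to examine a few
random ones. If all of them are in order, what has the curator learned?

\paragraph{Privacy testing}
Dixit, Jha and Thakurta \cite{DJT12,DJRT13} cast this as a property testing
problem. Their tester certifies \emph{generalized differential privacy}
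(GDP) \cite{BBGLT11}, which requires the privacy condition for neighbors
outside an unlikely set of inputs. They left open how a tester could support
a claim about differential privacy, which is a worst-case notion.

No tester can exclude a failure on a single input. The strongest conclusion
one can hope for is that some differentially private algorithm has exactly
the same output distribution as $\A$ on most inputs. The difficulty is that
differential privacy also constrains data sets at distance $k>1$. Two
well-behaved data sets may be joined only by paths that are long or that
pass through ill-behaved ones. A guarantee for neighbors then says little
about the pair.

\paragraph{Lipschitz testing with a large range}
An algorithm with output set $\Gamma$ is $\alpha$-differentially private
exactly when $x\mapsto(\frac1\alpha\ln\Pr[\A(x)=o])_{o\in\Gamma}$ is a
Lipschitz map into $\ell_\infty^{\Gamma}$. For one real-valued function, the
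passage from neighbors to all pairs is well understood
\cite{JR11,CS13,CDJS17}. The approach of \cite{DJT12} discards a separate
exceptional set for each output and takes the union. It therefore needs the
fraction of violated edges to be below $1/|\Gamma|$, which is exponentially
small when the output is a trained model or a synthetic data set. We show
that one exceptional set can serve all outputs, at a price of about
$\sqrt{\log|\Gamma|}$ in the Lipschitz constant.

\subsection{Related Work}

Lipschitz testing was introduced by Jha and Raskhodnikova \cite{JR11}.
Optimal testers for real-valued functions are due to Chakrabarty and
Seshadhri \cite{CS13} for the uniform distribution, and to Chakrabarty,
Dixit, Jha and Seshadhri \cite{CDJS17} for product distributions. Applied to
each coordinate, they test maps from the hypercube into $\ell_\infty^m$ with
$O(dm/\epsilon)$ queries. For polynomially many queries and unrestricted
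$m$, we know of no earlier approximation factor below the easy bound $O(d)$.

Gilbert and McMillan \cite{GM18} study privacy testing from output samples.
Their positive results for many data sets concern random differential
privacy \cite{HRW12}, another average-case notion. Local filters
\cite{JR11,LLRV25} and privacy wrappers \cite{LRSS25} enforce worst-case
guarantees for real-valued functions, but need superpolynomially many
queries in general. The purification method of \cite{LWMW25} starts from an
algorithm that is already private in the worst case.

Our structural theorems are discrete relatives of Lusin-type approximation
by Lipschitz functions. Dimension-free results of that kind for real
functions on Gaussian space appear in \cite{ABT18}. Our theorem for metric
ranges also says that Hamming graphs tolerate faults in the manner of robust
spanners \cite{BDMS13}.

We use several known ideas. Comparing a minimizer with its translates is
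classical in the calculus of variations, and inequality~\eqref{eq:compare}
is an instance of complete accretivity \cite{BC91}. Section~\ref{sec:metric}
uses a penalized form of matrix scaling \cite{Sin64}. The extension of pure
private algorithms is from \cite{BCSZ18}, and the moving threshold in
Claim~\ref{cl:approx} is modeled on \cite{DR19}. Our lower bound uses an
area obstruction, in the spirit of those known for area-preserving maps
\cite{ER91}.

\subsection{Our Contributions}

Below, records lie in a finite set $\Sigma$, the proximity parameter is
$\epsilon$, and $L=\Theta(\log(d|\Sigma|/\epsilon))$. All upper bounds hold
for every product distribution and use
$\mathrm{poly}(d|\Sigma|/\epsilon)$ queries. A query returns the distance
between two values of the function.

\begin{itemize}
\item \textbf{Testing exponentially many functions at once.} The Lipschitz
property of maps into $\ell_\infty^m$ can be tested with approximation
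factor $O(\sqrt{\log m}+L)$ (Theorem~\ref{thm:many}).
\item \textbf{A tester for every metric range.} For arbitrary metric spaces
the factor is $O(d^{1/4}L)$. For pairs at distance $k$ it is also
$O(\sqrt k\,L)$ (Theorem~\ref{thm:metric}).
\item \textbf{From generalized to worst-case privacy.} An algorithm that
passes the test agrees exactly, on most data sets, with a differentially
private algorithm. The additive privacy parameter can be arbitrarily small
without any increase in the number of queries (Theorem~\ref{thm:priv}).
\item \textbf{A lower bound.} Every constant factor requires
$2^{\Omega(d)}$ queries. For a suitable quasipolynomial $m$, the factor
$(\log m)^{\Omega(1)}$ is necessary for polynomial query complexity
(Theorem~\ref{thm:lower}).
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:privacy}
derives the privacy test from the Lipschitz theorems, which are proved in
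Section~\ref{sec:lip}. Section~\ref{sec:lower} proves the lower bound.
Section~\ref{sec:table} compares the testers, and Section~\ref{sec:disc}
lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Data sets are points of $\T=\Sigma^d$, where $2\le|\Sigma|<\infty$, with
Hamming distance $d_H$. An \emph{edge} is a pair at distance one. We fix a
product distribution $\Pi=\Pi_1\times\dots\times\Pi_d$ and
$\epsilon\in(0,1)$, and put
\[
q=\lceil 25d|\Sigma|^2/\epsilon\rceil,\qquad n=dq\ge100,\qquad L=\ln n .
\]
All implied constants are absolute. We have not optimized the powers of $n$.

\subsection{Differential Privacy and Generalized Differential Privacy}

Let $\A$ have a finite output set $\Gamma$ with $|\Gamma|\ge2$, and write
$p_o(x)=\Pr[\A(x)=o]$.

\begin{definition}[\cite{DMNS06,BBGLT11,DJT12}]
$\A$ is \emph{$(\alpha,\gamma)$-differentially private} if
$\Pr[\A(x)\in O]\le e^\alpha\Pr[\A(y)\in O]+\gamma$ for all edges $\{x,y\}$
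and all $O\subseteq\Gamma$. We omit $\gamma$ when it is zero. $\A$ is
\emph{$(\alpha,\gamma,\beta)$-GDP} if this holds for all edges that avoid
some set of $\Pi$-measure at most $\beta$.
\end{definition}

Two algorithms are \emph{$\epsilon$-close} if their output distributions are
identical outside a set of inputs of $\Pi$-measure at most $\epsilon$. The
\emph{privacy loss} between two data sets is
$\loss(x,y)=\max_o|\ln(p_o(x)/p_o(y))|$, where $0/0=1$.

\subsection{Lipschitz Property Testing}

Let $f$ map $\T$ to a space with a metric $\rho$, which may take the value
$\infty$. Vector-valued functions always carry the $\ell_\infty$ metric. We
call $f$ \emph{$\theta$-Lipschitz on $G\subseteq\T$} if
$\rho(f(x),f(y))\le\theta\,d_H(x,y)$ for \emph{all} $x,y\in G$. An edge is
\emph{violated} if $\rho(f(x),f(y))>1$. A real function that is
$\theta$-Lipschitz on $G$ has a $\theta$-Lipschitz extension from $G$ to
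$\T$ \cite{McS34}.

To draw a \emph{random edge}, draw $x\sim\Pi$ and a uniform $j\in[d]$, and
obtain $y$ by resampling $x_j$ from $\Pi_j$. (Possibly $y=x$.) Let
$\viol(f)$ be the probability that a random edge is violated.

\begin{definition}
A \emph{$\theta$-approximate tester} has samples from $\Pi$ and may query
$\rho(f(x),f(y))$ for pairs of its choice. With probability at least $2/3$,
it must accept if $f$ is $1$-Lipschitz on $\T$, and reject if $f$ is not
$\theta$-Lipschitz on any set of measure at least $1-\epsilon$.
\end{definition}

In the privacy setting a query returns $\loss(x,y)$. With the oracle of
\cite{DJT12}, which returns individual probabilities, one such query takes
$2|\Gamma|$ lookups. Our bounds count the pairs of data sets examined.

\section{Test for Worst-Case Differential Privacy}\label{sec:privacy}

\begin{theorem}[Privacy testing]\label{thm:priv}
Let $\alpha\in(0,1]$ and $\omega\in(0,1)$. Algorithm~\ref{alg:test} always
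accepts an $\alpha$-differentially private algorithm. If it accepts $\A$
with probability greater than $\omega$, then both of the following hold.
\begin{itemize}
\item \textbf{(pure privacy)} $\A$ is $\epsilon$-close to an
$\alpha\theta$-differentially private algorithm, where
\[
\theta=O\big(\min\{\sqrt{\ln|\Gamma|}+L,\ d^{1/4}L\}\big).
\]
\item \textbf{(approximate privacy)} For every $\gamma\in(0,1)$, $\A$ is
$\epsilon$-close to an $(\alpha\theta,\gamma)$-differentially private
algorithm, where $\theta=O(\sqrt{\ln(1/\gamma)}+L)$.
\end{itemize}
Both conclusions also hold for every $(\alpha,0,n^{-42}/2)$-GDP algorithm.
\end{theorem}

\begin{algorithm}[htb]
\caption{Edge tester}\label{alg:test}
\begin{algorithmic}[1]
\REQUIRE Samples from $\Pi$, privacy loss queries to $\A$, parameters
$\alpha,\epsilon,\omega$
\STATE Draw $\lceil n^{42}\ln(1/\omega)\rceil$ independent random edges.
\STATE Reject if one of them has $\loss(x,y)>\alpha$. Otherwise accept.
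\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:priv}}

The first assertion is immediate. Regard $\A$ as a map into distributions,
with the metric $\loss/\alpha$. Acceptance probability greater than $\omega$
implies $\viol(\A)\le n^{-42}$. So does the GDP hypothesis, since both ends
of a random edge have law $\Pi$. We assume this bound and use
Theorems~\ref{thm:many} and~\ref{thm:metric} from the next section.

\begin{claim}
The pure privacy conclusion holds.
\end{claim}
\begin{proof}
Apply Theorem~\ref{thm:metric} to $\A$, or Theorem~\ref{thm:many} to
$(\frac1\alpha\ln p_o)_{o\in\Gamma}$. In the second case, replace $\ln0$ by
a sufficiently negative constant. We obtain a set $G$ of measure at least
$1-\epsilon$ on which $\loss(x,y)\le\alpha\theta\,d_H(x,y)$. Put
\[
\hat p_o(z)=\min_{x\in G}e^{\alpha\theta d_H(x,z)}p_o(x).
\]
Then $\hat p=p$ on $G$, and $\hat p_o$ changes by a factor of at most
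$e^{\alpha\theta}$ along any edge. The same is true of $\sum_o\hat p_o$,
which is therefore positive everywhere. Normalizing gives a
$2\alpha\theta$-differentially private algorithm equal to $\A$ on $G$.
\end{proof}

To remove the dependence on $\Gamma$, we first adapt
Theorem~\ref{thm:many} to families that are sparse at every point.

\begin{claim}\label{cl:sparse}
Let $I$ be finite and let $f:\T\to[0,\infty)^I$ satisfy
$\viol(f)\le n^{-42}$. Suppose each $f(x)$ has at most $K$ nonzero entries,
where $K$ is a positive integer. For every $\eta\in(0,1)$ there is an
$O(\sqrt{\ln(1/\eta)}+L)$-Lipschitz map $\hat f:\T\to\re^I$ such that,
outside a set $W$ of measure at most $\epsilon$, the vectors $f(x)$ and
$\hat f(x)$ differ in at most $\eta K$ entries.
\end{claim}
\begin{proof}
Let $S\subseteq I$ contain each index independently with probability
$1/(10K)$. Put $F_S=\max_{i\in S}f_i$, with $F_\emptyset=0$. The family
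$(F_S)_S$ violates only edges that $f$ violates. Apply
Theorem~\ref{thm:many} to it, with the law of $S$ and the parameter
$(\eta/25)^2$. We get $\theta$, $W$ and sets $G_S$. Define
\[
G_i=\{x:\ \Pr[\,x\in G_S\text{ and }F_S(x)=f_i(x)\mid i\in S\,]>1/2\}.
\]
For $x,y\in G_i$, some $S$ satisfies the condition for both points. Hence
$f_i$ is $\theta$-Lipschitz on $G_i$. Let $\hat f_i$ be an extension.

Fix $x\notin W$, and let $J$ be any set of at most $K$ indices $i$ with
$x\notin G_i$. By sparsity, $\Pr[F_S(x)\ne f_i(x)\mid i\in S]\le0.1$. Thus
$\Pr[x\notin G_S\mid i\in S]\ge0.4$ for $i\in J$. Since
$\E|S\cap J|^2\le1$, Cauchy--Schwarz gives
\[
\frac{|J|}{25K}\le\E\big[|S\cap J|\,\mathbf 1_{x\notin G_S}\big]
\le\sqrt{\Pr[x\notin G_S]}\le\frac{\eta}{25}.
\]
As $\eta<1$, there are at most $\eta K$ such indices in all.
\end{proof}

\begin{claim}\label{cl:approx}
The approximate privacy conclusion holds.
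\end{claim}
\begin{proof}
Let $D=C(\ln(1/\gamma)+L)$ for a large constant $C$, and let $K$ be a large
integer. For $i=(o,j)\in\Gamma\times[K]$ put
\[
u_i(x)=\min\{D,\ \max\{0,\ln(Kp_o(x)/j)\}\}.
\]
At most $K$ of these numbers are nonzero at any $x$, and
$\viol(u/\alpha)\le\viol(\A)$. Apply Claim~\ref{cl:sparse} to $u/\alpha$
with $\eta=e^{-2D}$, rescale, and truncate to $[0,D]$. We obtain
$\alpha'$-Lipschitz functions $\hat u_i$, where
$\alpha'=O(\alpha(\sqrt D+L))$. For $x\notin W$, at most $e^{-2D}K$ of them
differ from $u_i$ at $x$. If $C$ is large enough then $\alpha'\le D/16$.

Let $\psi(z)$ be the $2K$-th largest of the values $\hat u_i(z)$. This
function is also $\alpha'$-Lipschitz. Define weights
\[
c_i(z)=\max\{0,\ e^{2\hat u_i(z)}-e^{2\psi(z)}\},\qquad
c_\bot(z)=Ke^{D/2}e^{2\psi(z)},
\]
and let $Z(z)$ be their sum. The algorithm $\B$ picks an index or $\bot$
with probability proportional to its weight. It outputs $o$ on the index
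$(o,j)$, and a fixed element of $\Gamma$ on $\bot$.

\emph{Privacy.} Let $\{z,z'\}$ be an edge. Fewer than $2K$ indices have
$c_i(z)>0$, and each of them satisfies
$c_i(z)\le e^{2\alpha'}(c_i(z')+e^{2\psi(z')})$. Also
$c_\bot(z)\le e^{2\alpha'}c_\bot(z')$. So the weight of any set $O$ of
choices satisfies
\[
c_O(z)\le e^{2\alpha'}\big(c_O(z')+2e^{-D/2}Z(z')\big).
\]
By symmetry, $Z(z')\le e^{2\alpha'}(1+2e^{-D/2})Z(z)$. Hence $\B$ is
$(4\alpha',8e^{4\alpha'-D/2})$-differentially private.

\emph{Agreement.} Let $x\notin W$. Fewer than $2K$ values $\hat u_i(x)$ are
nonzero, so $\psi(x)=0$. As $K\to\infty$, for every $x\in\T$ and
$o\in\Gamma$,
\[
\frac1K\sum_{j=1}^K\big(e^{2u_{o,j}(x)}-1\big)\ \longrightarrow\
p_o(x)\int_0^1\big(\min\{e^{2D},t^{-2}\}-1\big)\,dt=p_o(x)(2e^D-2).
\]
Passing from $u$ to $\hat u$ changes the weights by at most $K$ in total,
and $\bot$ has weight $Ke^{D/2}$. So for large $K$, the distributions
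$\B(x)$ and $\A(x)$ are within total variation distance $O(e^{-D/2})$.

Now redefine $\B(x)$ to be $\A(x)$ for all $x\notin W$. The first privacy
parameter stays $4\alpha'=O(\alpha(\sqrt{\ln(1/\gamma)}+L))$. The second
becomes $O(e^{4\alpha'-D/2})=O(e^{-D/4})$, which is at most $\gamma$.
\end{proof}

\section{Lipschitz Property Testing for Large Ranges}\label{sec:lip}

\begin{theorem}[Many functions at once]\label{thm:many}
Let $(I,\nu)$ be a finite probability space, and let $f:\T\to\re^I$ satisfy
$\viol(f)\le n^{-42}$. For every $\eta\in(0,1]$ there are sets
$G_i\subseteq\T$ and a set $W$ with $\Pi(W)\le\epsilon$ such that:
\begin{itemize}
\item each $f_i$ is $\theta$-Lipschitz on $G_i$, where
$\theta=O(\sqrt{\ln(1/\eta)}+L)$;
\item $\nu\{i:x\notin G_i\}<\eta$ for every $x\notin W$.
\end{itemize}
In particular, taking $\nu$ uniform and $\eta=1/|I|$, the map $f$ is
$O(\sqrt{\ln|I|}+L)$-Lipschitz on $\T\setminus W$.
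\end{theorem}

\begin{theorem}[Arbitrary ranges]\label{thm:metric}
Let $f$ map $\T$ to any metric space, with $\viol(f)\le n^{-42}$. There is a
set $W$ with $\Pi(W)\le\epsilon$ such that all $x,y\notin W$ with
$d_H(x,y)=k$ satisfy
\[
\rho(f(x),f(y))\le O\big(L\,k\min\{\sqrt k,\ d^{1/4}\}\big).
\]
\end{theorem}

Thus checking $O(n^{42})$ random edges is a non-adaptive tester with
one-sided error and the stated approximation factors. One may also delete an
arbitrary set of edges of probability at most $n^{-42}$, and let $\rho$ be
the path metric of the remaining graph. Theorem~\ref{thm:metric} then bounds
the length of the shortest surviving path between any two points outside
$W$.

\subsection{Reduction to the uniform distribution}

Let $X=\Z_q^d$, with the Hamming metric and the uniform distribution. A
\emph{shift} is a vector $u=te_j$ with $t\in\Z_q$ and $j\in[d]$. There are
at most $n$ shifts. We write $h^u(x)=h(x+u)$.

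\begin{lemma}\label{lem:uniform}
It suffices to prove both theorems on $X$, with $\Pr[W]\le1/n$, under the
hypothesis
\begin{equation}\label{eq:hyp}
\Pr_x[\{x,x+u\}\text{ is violated}]\le v:=n^{-40}
\quad\text{for every shift }u.
\end{equation}
\end{lemma}
\begin{proof}
Round the probabilities of $\Pi_j$ down to multiples of $1/q$, and give the
remainder to the heaviest symbol. The result satisfies
$\tilde\Pi_j\le(1+|\Sigma|^2/q)\Pi_j$. The product $\tilde\Pi$ is within
total variation distance $d|\Sigma|/q\le\epsilon/25$ of $\Pi$. It is the
image of the uniform distribution under a coordinatewise map $X\to\T$.
The pullback of $f$ has violation probability at most
$(1+|\Sigma|^2/q)^{d+1}\viol(f)\le2n^{-42}$, which implies \eqref{eq:hyp}.

Apply the uniform case, with $\eta/4$ in place of $\eta$, to get $\tilde W$
and $\tilde G_i$. Call the preimages of $x\in\T$ its \emph{lifts}. Put $x$
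in $W$ if it has no lifts, or if at least a quarter of them lie in
$\tilde W$. Put $x$ in $G_i$ if more than half of its lifts lie in
$\tilde G_i$. Then $\Pi(W)\le4/n+\epsilon/25\le\epsilon$. If $x\notin W$ and
$x\notin G_i$, at least a quarter of its lifts lie outside
$\tilde W\cup\tilde G_i$. Averaging over lifts gives
$\nu\{i:x\notin G_i\}<\eta$ for $x\notin W$.

Uniform lifts of $x$ and $y$ can be coupled to agree wherever $x_j=y_j$.
So any $x,y\in G_i$ have lifts in $\tilde G_i$ at distance $d_H(x,y)$.
Likewise, any $x,y\notin W$ have lifts outside $\tilde W$ at that distance.
The Lipschitz bounds follow.
\end{proof}

For the rest of this section we work on $X$ and assume \eqref{eq:hyp}.

\subsection{Joint Repair and Proof of Theorem~\ref{thm:many}}

\begin{lemma}[Repair at one scale]\label{lem:scale}
Let $\ell\ge L^2$, and suppose $\theta:=1600\sqrt\ell\le2d$. Let
$1\le D\le4d$, and let $f:X\to[0,D]^I$ satisfy \eqref{eq:hyp}. There is a
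$\theta$-Lipschitz map $g:X\to\re^I$ such that
\[
\Pr_x\Big[\nu\{i:|f_i(x)-g_i(x)|>D/16\}\ge e^{-\ell}\Big]\le n^{-4}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Join two independent uniform points by changing one coordinate at a time, in
order. The path contains a violated edge with probability at most $dv$. So
for some $x_0$, the set $X_0=\{x:\|f(x)-f(x_0)\|_\infty\le d\}$ has measure
at least $1-dv$. Put $\ell=L^2+\ln(1/\eta)$ and $\theta=1600\sqrt\ell$. If
$\theta>2d$, take $G_i=X_0$ and $W=X\setminus X_0$.

Otherwise, for each power of two $1\le D<4d$, consider the two \emph{folds}
\[
t\mapsto\mathrm{dist}(t,2D\Z),\qquad t\mapsto\mathrm{dist}(t+D/2,2D\Z).
\]
They are $1$-Lipschitz maps into $[0,D]$. Together they trace the boundary
of a square, and if $|t-t'|\le D$ then one of them separates $t$ and $t'$ by
at least $|t-t'|/2$. There are at most $n$ folds in all.

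Apply Lemma~\ref{lem:scale} to each fold of $f$. Let $G_i$ consist of the
points of $X_0$ at which every fold of $f_i$ is within $D/16$ of its repair.
Let $W$ be the union of $X\setminus X_0$ and the exceptional sets from the
lemma. Then $\Pr[W]\le1/n$, and for $x\notin W$ we have
$\nu\{i:x\notin G_i\}<ne^{-\ell}\le\eta$.

Take distinct $x,y\in G_i$ with $\delta=|f_i(x)-f_i(y)|>1/2$. Since
$\delta\le2d$, we can choose $D$ with $D/2<\delta\le D$. Then
$\delta/2\le\theta d_H(x,y)+D/8\le\theta d_H(x,y)+\delta/4$. Hence $f_i$ is
$4\theta$-Lipschitz on $G_i$.
\end{proof}

To prove the lemma we repair all coordinates together, using a cost under
which many errors at one point are not much more expensive than a few.
Wherever the best repair differs from $f$, one of its Lipschitz constraints
is tight. Comparison with translates will show that tight constraints are
rare.

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
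We may assume that all $\nu_i>0$. Set
\[
\Lambda=\ell/L,\qquad a=32\ell/D,\qquad b=1-e^{-a},\qquad
\kappa=100L/\theta,\qquad \varphi(t)=\sinh(\kappa t).
\]
Then $\Lambda>1$, $\kappa\le1/16$, $\theta/(4\Lambda)\ge16\kappa$ and
$b\kappa\ge n^{-2}$. Among all $\theta$-Lipschitz maps, let $g$ minimize
\[
\E_x\,S(x)^{1/\Lambda},\qquad\text{where}\quad
S(x)=\sum_i\nu_i\cosh\big(a(f_i(x)-g_i(x))\big).
\]
Truncation to $[0,D]$ does not increase the objective, so a minimizer exists
with values in $[0,D]$. For $\sigma\in\{+1,-1\}$ define
\[
r_{i,\sigma}=\tfrac12e^{\sigma a(f_i-g_i)}S^{1/\Lambda-1},\qquad
M=\sum_{i,\sigma}\nu_ir_{i,\sigma}=S^{1/\Lambda}\in[1,n^{32}].
\]
The first-order condition for the minimum says that, for every $i$ and every
$\theta$-Lipschitz $h:X\to\re$,
\begin{equation}\label{eq:first}
\E\big[(r_{i,+}-r_{i,-})(h-g_i)\big]\le0.
\end{equation}

Fix a shift $u$, and write $\nabla h=h-h^u$. For small $\xi>0$, both
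$g_i-\xi\varphi(\nabla g_i)$ and $g_i^u+\xi\varphi(\nabla g_i)$ are
$\theta$-Lipschitz. Indeed, each is a function of $(g_i,g_i^u)$ whose two
partial derivatives are nonnegative and sum to one on the strip
$|\nabla g_i|\le\theta$. Use the first function in \eqref{eq:first}, and the
second in the translate of \eqref{eq:first} by $u$. Since $\varphi$ is odd,
we obtain
\begin{equation}\label{eq:compare}
\E\,\Xi\ge0,\qquad\text{where}\quad
\Xi=\sum_{i,\sigma}\nu_i\,(r_{i,\sigma}-r_{i,\sigma}^u)\,
\varphi(\sigma\nabla g_i).
\end{equation}
Let $T_u=\sum_{i:|\nabla g_i|=\theta}\nu_i(r_{i,+}+r_{i,-})$ be the weight
of the coordinates that are tight in direction $u$.

\begin{claim}\label{cl:point}
If $\{x,x+u\}$ is not violated, then
$\Xi(x)\le b\kappa\varphi(\theta)\,(8n^{-18}-T_u(x))$.
\end{claim}

We finish the proof assuming the claim. On violated edges,
$\Xi\le2n^{32}\varphi(\theta)$ and $T_u\le n^{32}$. So \eqref{eq:compare}
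gives
\[
\E\,T_u\le8n^{-18}+3n^{34}v\le4n^{-6}.
\]
If $g_i(x)\ne f_i(x)$, then $g_i$ is tight on some edge at $x$. Otherwise we
could move $g_i(x)$ toward $f_i(x)$ and lower the objective. Coordinates
with $g_i(x)=f_i(x)$ contribute at most $1$ to $S(x)$, and so
\[
\sum_uT_u(x)\ge(S(x)-1)S(x)^{1/\Lambda-1}\ge1-1/S(x).
\]
On the event in the lemma we have $S(x)\ge e^{-\ell}e^{2\ell}/2\ge2$. By
Markov's inequality, its probability is at most $2n\cdot4n^{-6}\le n^{-4}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:point}]
All functions are evaluated at $x$. Put
$s=\frac{1-1/\Lambda}{a}\ln(S^u/S)$ and $\bar M=M+M^u$. The definitions give
\[
\ln\frac{r_{i,\sigma}}{r^u_{i,\sigma}}
=a\big(\sigma\nabla f_i-(\sigma\nabla g_i-s)\big),\qquad
\ln\frac{M}{M^u}=-\frac{as}{\Lambda-1}.
\]
In particular, $M-M^u$ and $s$ have opposite signs. Adding and subtracting
$\varphi(s)$, we get
\begin{equation}\label{eq:split}
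\Xi=\sum_{i,\sigma}\nu_i(r_{i,\sigma}-r^u_{i,\sigma})
\big(\varphi(\sigma\nabla g_i)-\varphi(s)\big)
\ -\ \bar M\tanh\Big(\frac{a|s|}{2(\Lambda-1)}\Big)|\varphi(s)|.
\end{equation}
A term of the sum is positive only if $\sigma\nabla g_i-s$ lies between $0$
and $\sigma\nabla f_i$. As $|\nabla f_i|\le1$, this forces
$|\sigma\nabla g_i-s|\le1$ and
$|r_{i,\sigma}-r^u_{i,\sigma}|\le b(r_{i,\sigma}+r^u_{i,\sigma})$. So the
positive terms total at most
\[
P=b\kappa\bar M\cosh(\kappa|s|+\kappa).
\]
Let $Q\ge0$ be the quantity subtracted at the end of \eqref{eq:split}. If
$|s|\le\theta/2$, then
$P\le b\kappa\bar Mn^{50}\le8n^{-18}b\kappa\varphi(\theta)$, because
$\varphi(\theta)\ge n^{100}/4$. If $|s|>\theta/2$, then
$P\le2b\kappa\bar M|\varphi(s)|$. In that case, since $a\ge b$, the
hyperbolic tangent is at least $\tanh(16b\kappa)\ge8b\kappa$. Hence
\begin{equation}\label{eq:PQ}
P-Q\le-6b\kappa\bar M|\varphi(s)|\qquad\text{when }|s|>\theta/2.
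\end{equation}
In both cases $P-Q\le8n^{-18}b\kappa\varphi(\theta)$.

Suppose $|s|\ge\theta-2$. Then $|\varphi(s)|\ge\varphi(\theta)/2$, and the
claim follows from \eqref{eq:PQ} and $\bar M\ge T_u$.

Suppose $|s|<\theta-2$. For a tight coordinate $i$ and either sign $\sigma$,
we have $|\sigma\nabla g_i-s|>2$. The corresponding term of
\eqref{eq:split} is therefore negative, and
\[
|r_{i,\sigma}-r^u_{i,\sigma}|\ge b\,r_{i,\sigma},\qquad
|\varphi(\sigma\nabla g_i)-\varphi(s)|\ge\varphi(\theta)-\varphi(\theta-2)
\ge\kappa\varphi(\theta).
\]
Thus $\Xi\le P-Q-b\kappa\varphi(\theta)T_u$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:metric}}\label{sec:metric}

A general metric space has no coordinates to repair. We instead put weights
on pairs of points, favoring pairs that $f$ stretches, and show that the
total weight is small.

Let $\tau=20L$ and $\lambda=100L$. Let $k_0$ be the least power of two that
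is at least $\sqrt d$. For each power of two $1\le k<2d$, set
\[
\Lambda=4\lambda k,\qquad a=\frac1{40\sqrt{\min\{k,k_0\}}},\qquad
t_0=\begin{cases}0&k\le k_0,\\ 800\tau k_0^{3/2}&k>k_0.\end{cases}
\]
We construct a set $W_k$ of measure at most $75n^{-9}$ such that
\begin{equation}\label{eq:goal}
x,y\notin W_k,\quad d_H(x,y)\le k\quad\Longrightarrow\quad
\rho(f(x),f(y))<t_0+\Lambda/a.
\end{equation}
The right side is at most $1600\tau k\sqrt{\min\{k,k_0\}}$. So
$W=\bigcup_kW_k$ proves the theorem.

Define
\[
R(x,y)=\min\{\Lambda,\ a\max\{0,\rho(f(x),f(y))-t_0\}\},\qquad
\pi(x,y)=e^{R(x,y)-\lambda d_H(x,y)-w(x)-w(y)},
\]
where $w:X\to\re$ minimizes the coercive function
$\sum_{x\ne y}\pi(x,y)+\frac1\Lambda\sum_xw(x)^2$. Sums are over ordered
pairs. Differentiating gives
\begin{equation}\label{eq:row}
r(x):=\sum_{y\ne x}\pi(x,y)=w(x)/\Lambda.
\end{equation}
Thus $w>0$. Also $r<1$: otherwise $w(x)\ge\Lambda\ge R$, and then
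$r(x)\le\sum_{y\ne x}e^{-\lambda d_H(x,y)}\le2n^{-99}$.

Write $\av h=|X|^{-1}\sum_{x\ne y}h(x,y)$ and $\mu=\av\pi=\E\,r$. Including
the diagonal would raise this average to at most $2$. Let
$W_k=\{x:r(x)\ge3/8\}$, so that $\Pr[W_k]\le3\mu$. If $d_H(x,y)\le k$ and
$R(x,y)=\Lambda$, then $\pi(x,y)<1$ forces $w(x)+w(y)>3\Lambda/4$. This
proves \eqref{eq:goal}. It remains to bound $\mu$.

Fix a shift $u$. Put
\[
g=w-w^u,\quad h(x,y)=g(x)+g(y),\quad \delta(x,y)=R(x,y)-R(x+u,y+u),
\]
and let $\pi^u(x,y)=\pi(x+u,y+u)$, so that $\pi^u=\pi e^{h-\delta}$. By
\eqref{eq:row} and symmetry, every $\phi:\re\to\re$ satisfies
\begin{equation}\label{eq:ident}
\frac2\Lambda\,\E[g\,\phi(g)]
=\av{(\pi-\pi^u)\big(\phi(g(x))+\phi(g(y))\big)}.
\end{equation}
Call $(x,y)$ \emph{broken} if $\{x,x+u\}$ or $\{y,y+u\}$ is violated. Since
$r<1$, broken pairs contribute at most $4v$ to $\av{\pi+\pi^u}$. All other
pairs have $|\delta|\le2a$, by the triangle inequality.

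\begin{claim}\label{cl:short}
If $k\le k_0$, then $\mu\le4n^{-9}$.
\end{claim}
\begin{proof}
Take $\phi(t)=\mathrm{sgn}(t)\sinh\min\{|t|,\tau\}$ and write
$\bar g=\min\{|g|,\tau\}$. The two factors on the right of
\eqref{eq:ident} have the signs of $\delta-h$ and $h$, or vanish. So a term
is positive only if $h$ lies between $0$ and $\delta$. For such a pair, if
it is not broken,
\[
|\pi-\pi^u|\le4a\pi,\qquad
|\phi(g(x))+\phi(g(y))|=|\phi(g(x))-\phi(g(x)-h)|\le4a\cosh\bar g(x).
\]
Using $r<1$ and $8a^2\Lambda=\tau/10$, we get
\[
\E\Big[\bar g\sinh\bar g-\frac\tau{10}\cosh\bar g\Big]
\le4\Lambda v\sinh\tau.
\]
The integrand is at least $-\frac\tau{10}e^{\tau/2}$ when $\bar g<\tau/2$.
It is nonnegative when $\bar g\ge\tau/2$, and at least
$\frac45\tau\sinh\tau$ when $\bar g=\tau$. Therefore
\[
\Pr[|g|\ge\tau]\le100kv+e^{-\tau/2}\le2n^{-10}.
\]

Call $y$ \emph{rough} if some edge at $y$ is violated or changes $w$ by at
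least $\tau$. Rough points have measure at most $3n^{-9}$, so pairs with $y$
rough contribute at most that much to $\mu$. If $y\ne x$ is not rough, move
it one step toward $x$, to a point $y'$. Then
$\pi(x,y)\le e^{a+\tau-\lambda}\pi(x,y')\le n^{-79}\pi(x,y')$. Each pair
$(x,y')$ arises at most $n$ times. So the remaining pairs contribute at most
$2n^{-78}$.
\end{proof}

\begin{claim}
If $k>k_0$, then $\mu\le25n^{-9}$.
\end{claim}
\begin{proof}
Let $J_u=\av{(\pi-\pi^u)\ln(\pi/\pi^u)}$. The inequality
$(s-t)\ln(s/t)\ge2(s-t)^2/(s+t)$ and Cauchy--Schwarz give
$\av{|\pi-\pi^u|}\le\sqrt{\mu J_u}$. Taking $\phi(t)=t$ in
\eqref{eq:ident} shows that $\av{(\pi-\pi^u)h}\ge0$. Hence
\[
J_u\le\av{(\pi-\pi^u)\delta}\le2a\sqrt{\mu J_u}+4\Lambda v,
\qquad\text{and so}\qquad J_u\le4a^2\mu+8\Lambda v.
\]
Fix $j\in[d]$. Let $A(x,y)$ and $G(x,y)$ be the arithmetic and geometric
means of $\pi^{te_j}(x,y)$ over $t\in\Z_q$. By Jensen's inequality,
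\[
\E_tJ_{te_j}=2\av{\pi\ln\pi-A\ln G}\ge2\av{A\ln(A/G)}\ge2\av{A-G}.
\]

Suppose $x_j\ne y_j$, and let $y'$ be $y$ with coordinate $j$ replaced by
$x_j$. The points $y$ and $y'$ lie on the same line in direction $j$, so the
averages of $w$ in $G(x,y)$ and $G(x,y')$ coincide. If this line has no
violated edge, then
\[
G(x,y)\le e^{a-\lambda}G(x,y')\le e^{a-\lambda}A(x,y').
\]
Each $(x,y')$ arises at most $q$ times. Lines in direction $j$ that contain
a violated edge have total measure at most $q^2v$. Since $A\ge G$
everywhere,
\[
\av{\pi\mathbf 1_{x_j\ne y_j}}=\av{A\mathbf 1_{x_j\ne y_j}}
\le2a^2\mu+4\Lambda v+2qe^{a-\lambda}+q^2v.
\]
Summing over $j$ gives $\av{\pi\,d_H}\le2da^2\mu+n^{-30}$. As $d\le k_0^2$,
pairs at distance greater than $k_0$ contribute at most $\mu/800+n^{-30}$
to $\mu$.

By Claim~\ref{cl:short}, pairs meeting $W_{k_0}$ contribute at most
$24n^{-9}$. Every remaining pair has $R=0$, by \eqref{eq:goal} at scale
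$k_0$, and these pairs contribute at most $2n^{-99}$. Adding the three
bounds proves the claim, and with it the theorem.
\end{proof}

\section{Lower Bound}\label{sec:lower}

In this section the distribution is uniform on $\{0,1\}^d$.

\begin{theorem}\label{thm:lower}
There is a constant $C$ with the following property. Let $\theta\ge1$ be an
integer, let $N\ge40\theta^2$ be even, and let $d\ge N2^{C\theta^{11}}$.
Then for some $m$ with $\ln m=O(\theta^3N\ln d)$:
\begin{enumerate}
\item Some $f:\{0,1\}^d\to\ell_\infty^m$ is not $\theta$-Lipschitz on any
set of measure greater than $0.55$, although all of its violated edges meet
a set of measure at most $e^{-10N}$.
\item Every $\theta$-approximate tester for maps into $\ell_\infty^m$ with
$\epsilon=1/3$ makes $\Omega(e^{10N}/d)$ queries, even if it is adaptive and
has two-sided error.
\end{enumerate}
\end{theorem}

For constant $\theta$ we can take $N=\Omega(d)$, which gives $2^{\Omega(d)}$
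queries. Taking $\theta=\lfloor(\ln d)^{1/12}\rfloor$ and
$N=2\lceil\ln^2d\rceil$ gives a superpolynomial bound with $\ln m\le\ln^4d$
for large $d$. In that case $\theta=\Omega((\ln m)^{1/48})$.

The construction has $N$ players who must jointly carry out a small
rotation. One move per player suffices. However, when one player moves
before another, their states become correlated in a way that random states
almost never are. An expander ensures that every short schedule creates many
such correlations at the same time.

We use the following fact \cite{MSS18}. For every $\Delta\ge3$ and even $N$
there is a $\Delta$-regular bipartite multigraph on $N$ vertices whose
second largest eigenvalue is at most $2\sqrt{\Delta-1}$. Consequently, every
vertex set $U$ spans at most
\begin{equation}\label{eq:mix}
\Delta|U|^2/(2N)+\sqrt\Delta\,|U|
\end{equation}
edges. To avoid confusion, we call its vertices \emph{players} and its edges
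\emph{links}.

\subsection{The construction}

Set $R=20\theta$, $J=40\theta^2$ and $\Delta=1600\theta^2$. Let $E$ be the
set of links, so $|E|=\Delta N/2$.

\paragraph{One cell.}
Let $t$ be an even perfect square. A \emph{cell} holds two strings in
$\{0,1\}^t$. Let $a$ and $b$ be their Hamming weights minus $t/2$. Partition
$\{0,1\}^t$ into symmetric chains \cite{BTK51}, that is, paths along which
the centered weight runs from $-r$ to $r$ for some $r$. A pair of chains
with radii $r,r'$ forms a grid with coordinates $(a,b)$. For each
$1\le j\le\min\{r,r'\}$, rotate the ring $\max\{|a|,|b|\}=j$ clockwise by
one step. Fix all other points.

This defines a permutation of the states of a cell that flips at most one
bit. Let $a'$ be the new value of $a$. The sum of $b(a'-a)$ around ring $j$
is $4j^2$. There are $\binom{t}{t/2+\sqrt t}=\Omega(2^t/\sqrt t)$ chains of
radius at least $\sqrt t$. Hence $\E[b(a'-a)]=\Omega(\sqrt t)$. Choose
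$t=O(\theta^4)$ so that this mean is at least $4R^2$.

\paragraph{The state space.}
Place $s$ cells on every link, and let $Y$ be the set of joint states. The
left player of a link owns the first string of each of its cells, and the
right player owns the second. A \emph{move} of a player flips at most one
bit in each string that the player owns. Let $F:Y\to Y$ apply the rotation
in all cells. Then $F(y)$ is reached from $y$ by one move of each player.

For a link $e$, let $D_e(y)$ be the average of $ab$ over its cells, and let
$G_e(y)$ be the average of $b(a'-a)$. For uniform $y$, the first has mean
$0$ and variance $t^2/(16s)$. The second has variance at most $t/(4s)$. By
Chebyshev's inequality we can choose $s=O(\theta^8)$ so that
\[
\Pr[|D_e|\ge R]\le\frac1{20J},\qquad\Pr[G_e<3R^2]\le\frac1{100}.
\]
Call $y$ \emph{bad} if at least $|E|/(2J)=10N$ links have $|D_e(y)|\ge R$.
The links are independent, so bad states have measure at most
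$(e/10)^{10N}\le e^{-10N}$. Call $y$ \emph{regular} if at most $|E|/10$
links have $G_e(y)<3R^2$. By Markov's inequality, at least $90\%$ of the
states are regular.

\begin{lemma}\label{lem:area}
If $y$ is regular, every sequence of at most $\theta N$ moves from $y$ to
$F(y)$ visits a bad state.
\end{lemma}
\begin{proof}
Split the sequence into $J$ consecutive blocks of at most $2\theta N/J$
moves each. Discard three kinds of links:
\begin{itemize}
\item those whose two players both move in some one block, of which there
are at most $|E|(4\theta^2/J+4\theta/\sqrt\Delta)=|E|/5$ by \eqref{eq:mix};
\item those with a player who moves more than $R$ times, of which there are
at most $\Delta\theta N/R=|E|/10$;
\item those with $G_e(y)<3R^2$, of which there are at most $|E|/10$.
\end{itemize}

Consider a remaining link $e$ and one of its cells. A move of the left
player changes $ab$ by $b$ times the change in $a$. There are at most $R$
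such moves, each changes $a$ by at most one, and their net effect on $a$ is
$a'-a$. Throughout, $b$ stays within $R$ of its initial value. So the moves
of the left player increase $D_e$ by at least $G_e(y)-R^2\ge2R^2$ in total.

These moves lie in at most $R$ blocks, during which the right player is
idle. In one of these blocks $D_e$ increases by at least $2R$. Thus
$|D_e|\ge R$ at one of the $J+1$ block boundaries. Some boundary has at
least $0.6|E|/(J+1)\ge|E|/(2J)$ such links, and its state is bad.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

View $Y$ as a vector space over $\mathbb F_2$, so that a move adds a vector.
Each player has $(t+1)^{\Delta s}\le2^{C\theta^{11}}$ moves, including the
empty one. Assign a coordinate of $\{0,1\}^d$ to each move of each player.
Let $\Phi:\{0,1\}^d\to Y$ be the linear map that sends these basis vectors
to their moves and all other basis vectors to zero. It is onto, so it
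preserves the uniform distribution.

Let $\tilde F(x)$ be obtained from $x$ by flipping the $N$ coordinates whose
moves take $\Phi(x)$ to $F(\Phi(x))$. Then $d_H(x,\tilde F(x))=N$. Also
$\tilde F$ is a permutation: its value determines $F(\Phi(x))$, hence
$\Phi(x)$, hence the flipped coordinates.

Put $H=\theta N+1$. Give a move length $H$ if it starts or ends at a bad
state, and length $1$ otherwise. Let $d'$ be the resulting path metric on
$Y$. The map $f$ has two groups of coordinates:
\begin{itemize}
\item $f_y(x)=\min\{H,d'(y,\Phi(x))\}$, for each $y\in Y$;
\item $f_{U,\sigma}(x)=|\{j\in U:x_j=\sigma_j\}|$, for each $U\subseteq[d]$
of size $H$ and each $\sigma\in\{0,1\}^U$.
\end{itemize}
Thus $\ln m=O(ts\Delta N+H\ln d)=O(\theta^3N\ln d)$. The second group alone
gives distance exactly $\min\{d_H(x,x'),H\}$. The first group does not
increase this distance if some shortest path from $x$ to $x'$ avoids
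$B=\Phi^{-1}(\text{bad states})$. In particular, every violated edge meets
$B$.

If $y=\Phi(x)$ is regular, then $f_y(x)=0$, and $f_y(\tilde F(x))=H$ by
Lemma~\ref{lem:area}. A set on which $f$ is $\theta$-Lipschitz must
therefore omit $x$ or $\tilde F(x)$ for $90\%$ of all $x$. So it omits at
least $45\%$ of the hypercube. This proves the first part.

For the second part, let $f^0$ be $f$ with the first group of coordinates
set to zero. It is $1$-Lipschitz. Compare it with $x\mapsto f(x+z)$ for a
uniform $z$. Fix the coins and samples of the tester, and consider its run
on $f^0$. For each query, fix a shortest path between the two points. The
translate of this path by $z$ meets $B$ with probability at most
$(d+1)e^{-10N}$. If this happens for no query, the two runs are identical.
Distinguishing them thus takes $\Omega(e^{10N}/d)$ queries. \qed

\paragraph{Consequence for privacy.}
Let $\xi=e^{-H}/(4m)$. Let $\A$ output each $o\in[m]$ with probability
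$\xi e^{f_o(x)}$, and one extra symbol otherwise. The extra symbol has
probability at least $3/4$, so $\loss(x,x')=\|f(x)-f(x')\|_\infty$. Hence
$\A$ is $(1,0,e^{-10N})$-GDP, and the query lower bound applies to privacy
testers.

Let $\B$ be $(\theta,\gamma)$-differentially private with
$\gamma\le\xi/N$. An output that has probability $\xi$ under $\B(x)$ has
probability at most $e^{\theta N}(\xi+N\gamma)<e^H\xi$ under
$\B(\tilde F(x))$. So $\B$ differs from $\A$ on at least $45\%$ of the data
sets. With the second choice of parameters above, we may take
$\ln(1/\gamma)=O(\ln^4d)$. Therefore the factors in Theorem~\ref{thm:priv}
cannot be replaced by $(\ln|\Gamma|+L)^{o(1)}$ or by
$(\ln(1/\gamma)+L)^{o(1)}$.

\section{Comparison of Lipschitz testers}\label{sec:table}

The table lists bounds for the hypercube. The upper bounds hold for every
product distribution, and the lower bounds hold for the uniform one. In the
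privacy application, $m=|\Gamma|$.

\begin{center}\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & Range & Approximation factor & Queries\\ \hline
\cite{CS13,CDJS17} & $\re$ & $1$ & $O(d/\epsilon)$\\ \hline
Union bound & $\ell_\infty^m$ & $1$ & $O(dm/\epsilon)$\\ \hline
Theorem~\ref{thm:many} & $\ell_\infty^m$ &
$O(\sqrt{\log m}+\log(d/\epsilon))$ & $\mathrm{poly}(d/\epsilon)$\\ \hline
Theorem~\ref{thm:metric} & any metric space &
$O(d^{1/4}\log(d/\epsilon))$ & $\mathrm{poly}(d/\epsilon)$\\ \hline
Theorem~\ref{thm:lower} & $\ell_\infty^m$, $m$ unrestricted & any constant &
$2^{\Omega(d)}$\\ \hline
Theorem~\ref{thm:lower} & $\ell_\infty^m$, $\ln m\le\ln^4d$ &
$\lfloor(\ln d)^{1/12}\rfloor$ & $d^{\Omega(\log d)}$\\ \hline
\end{tabular}
\end{center}

\section{Discussions and Open Problems}\label{sec:disc}

\paragraph{Privacy:}
Theorem~\ref{thm:priv} shows that, on most data sets, running an algorithm
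that passes the test is the same as running a differentially private one. It
does not make $\A$ private on the remaining inputs. It also does not give an
efficient way to recognize those inputs or to run the repaired algorithm. It
is open whether the same exact agreement holds for continuous records or for
correlated data. Our proofs use translations, which are available only under
product distributions.

\paragraph{Lipschitz Testing:}
The best bound in terms of $\log(md)$ on the approximation factor of a
polynomial-query tester is a power of $\log(md)$. The exponent lies between
$1/48$ and $1$, and our upper bound has exponent $1/2$ once
$\log m\ge\log^2d$. We do not know its true value. For arbitrary metric
ranges the gap is wider, from $(\log d)^{1/12}$ to $d^{1/4}\log d$. The main
question left open is whether a factor polylogarithmic in $d$ suffices for
every range.

\small
\begin{thebibliography}{BBGLT11}

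\bibitem[ABT18]{ABT18}
L.~Ambrosio, E.~Bru\`e, and D.~Trevisan. Lusin type approximation of Sobolev
by Lipschitz functions, in Gaussian and $RCD(K,\infty)$ spaces.
\emph{Adv. Math.}, 2018.

\bibitem[BBGLT11]{BBGLT11}
R.~Bhaskar, A.~Bhowmick, V.~Goyal, S.~Laxman, and A.~Thakurta. Noiseless
database privacy. In \emph{ASIACRYPT}, 2011.

\bibitem[BC91]{BC91}
Ph.~B\'enilan and M.~G. Crandall. Completely accretive operators. In
\emph{Semigroup Theory and Evolution Equations}, 1991.

\bibitem[BCSZ18]{BCSZ18}
C.~Borgs, J.~Chayes, A.~Smith, and I.~Zadik. Private algorithms can always
be extended. arXiv preprint, 2018.

\bibitem[BDMS13]{BDMS13}
P.~Bose, V.~Dujmovi\'c, P.~Morin, and M.~Smid. Robust geometric spanners.
\emph{SIAM J. Comput.}, 2013.

\bibitem[BTK51]{BTK51}
N.~G. de Bruijn, C.~van Ebbenhorst Tengbergen, and D.~Kruyswijk. On the set
of divisors of a number. \emph{Nieuw Arch. Wiskunde}, 1951.

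\bibitem[CDJS17]{CDJS17}
D.~Chakrabarty, K.~Dixit, M.~Jha, and C.~Seshadhri. Property testing on
product distributions: optimal testers for bounded derivative properties.
\emph{ACM Trans. Algorithms}, 2017. arXiv:1404.0718.

\bibitem[CS13]{CS13}
D.~Chakrabarty and C.~Seshadhri. Optimal bounds for monotonicity and
Lipschitz testing over hypercubes and hypergrids. In \emph{STOC}, 2013.

\bibitem[DJRT13]{DJRT13}
K.~Dixit, M.~Jha, S.~Raskhodnikova, and A.~Thakurta. Testing the Lipschitz
property over product distributions with applications to data privacy. In
\emph{TCC}, 2013.

\bibitem[DJT12]{DJT12}
K.~Dixit, M.~Jha, and A.~Thakurta. Testing Lipschitz property over product
distribution and its applications to statistical data privacy.
arXiv:1209.4056, 2012.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to
sensitivity in private data analysis. In \emph{TCC}, 2006.

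\bibitem[DR19]{DR19}
D.~Durfee and R.~Rogers. Practical differentially private top-$k$ selection
with pay-what-you-get composition. In \emph{NeurIPS}, 2019.

\bibitem[ER91]{ER91}
Y.~Eliashberg and T.~Ratiu. The diameter of the symplectomorphism group is
infinite. \emph{Invent. Math.}, 1991.

\bibitem[GM18]{GM18}
A.~Gilbert and A.~McMillan. Property testing for differential privacy.
arXiv:1806.06427, 2018.

\bibitem[HRW12]{HRW12}
R.~Hall, A.~Rinaldo, and L.~Wasserman. Random differential privacy.
\emph{J. Privacy and Confidentiality}, 4(2), 2012.

\bibitem[JR11]{JR11}
M.~Jha and S.~Raskhodnikova. Testing and reconstruction of Lipschitz
functions with applications to data privacy. In \emph{FOCS}, 2011.

\bibitem[LLRV25]{LLRV25}
J.~Lange, E.~Linder, S.~Raskhodnikova, and A.~Vasilyan. Local Lipschitz
filters for bounded-range functions with applications to arbitrary
real-valued functions. In \emph{SODA}, 2025. arXiv:2308.14716.

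\bibitem[LRSS25]{LRSS25}
E.~Linder, S.~Raskhodnikova, A.~Smith, and T.~Steinke. Privately evaluating
untrusted black-box functions. In \emph{STOC}, 2025. arXiv:2503.19268.

\bibitem[LWMW25]{LWMW25}
Y.~Lin, E.~Wang, Y.-A. Ma, and Y.-X. Wang. Purifying approximate
differential privacy with randomized post-processing. arXiv:2503.21071,
2025.

\bibitem[McS34]{McS34}
E.~J. McShane. Extension of range of functions. \emph{Bull. Amer. Math.
Soc.}, 1934.

\bibitem[MSS18]{MSS18}
A.~Marcus, D.~Spielman, and N.~Srivastava. Interlacing families IV:
bipartite Ramanujan graphs of all sizes. \emph{SIAM J. Comput.}, 2018.

\bibitem[Sin64]{Sin64}
R.~Sinkhorn. A relationship between arbitrary positive matrices and doubly
stochastic matrices. \emph{Ann. Math. Statist.}, 1964.

\end{thebibliography}
\end{document}
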